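# The Three Limit Laws of Polynuclear Growth from a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof that the height of the one-dimensional polynuclear growth (PNG) model at one point has GUE Tracy-Widom fluctuations for the droplet, GOE fluctuations for the flat substrate, and Baik-Rains fluctuations for stationary growth along the characteristic. All moments converge. The three finite-time distributions are expressed through a single positive solution of the discrete Painlevé II equation, and one application of the maximum principle controls its scaling limit.

---

A one-dimensional interface in the Kardar-Parisi-Zhang class [1] roughens as $t^{1/3}$, and the law of its fluctuations retains a memory of how growth started. Prähofer and Spohn [2] recognized this in the PNG model, where curved, flat, and stationary profiles lead to three different distributions. All three are built from one solution of the Painlevé II equation.

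The limit theorems behind [2] are due to Baik, Deift, and Johansson [3] and to Baik and Rains [4,5]. Their proofs use the Robinson-Schensted correspondence and then nonlinear steepest descent for a Riemann-Hilbert problem. Later proofs use Fredholm determinants, for the droplet [6] and for flat growth or models with sources [7], and such determinants can also be obtained without Young tableaux [8,9]. On this route each geometry needs its own kernel asymptotics, and the passage to Painlevé II is a further theorem [10]. A much shorter formal route has long been known. The relevant orthogonal polynomials obey a difference equation which visibly scales to Painlevé II [11]. In [12] the stationary law is computed in this way, with the existence of the limit taken from the Riemann-Hilbert analysis. Duits and Holcomb [13] proved a scaling limit for the same difference equation without that analysis, but for other boundary conditions, which select a solution with poles.

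In this letter we make the short route into a proof of all three laws. The key is that the solution of the difference equation is positive, because it is a ratio of probabilities up to a positive factor. Positivity gives a uniform bound by the maximum principle, and it also identifies the limit. The finite-time formulas are known, but we derive them as well, from one backward equation. No tableaux, Fredholm determinants, steepest descent, or asymptotics of special functions are needed.

In the PNG model the height $h(x,t)$ is integer valued. Up steps travel left and down steps travel right at unit speed, and they annihilate when they meet. New pairs are nucleated at the points of a space-time Poisson process of density one. We use the coordinates $r=(t+x)/\sqrt2$, $s=(t-x)/\sqrt2$, and call a set of points a *chain* if it can be ordered so that $r$ and $s$ are both nondecreasing. A nucleation lies one level above the height just before it, and its island covers its forward light cone. By induction, $h$ is the maximum, over nondecreasing paths from the line $t=0$, of the initial height plus the number of nucleations collected. For the droplet all paths start at the origin, and for the flat substrate $h(x,0)=0$. For stationary growth $h(0,0)=0$, and the initial up and down steps are independent Poisson processes of densities $\rho/\sqrt2$ and $\rho^{-1}/\sqrt2$, with $\rho>0$.

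To state the result, let $u$ be the solution of

$$u''=\xi u+2u^3 \tag{1}$$

that is positive on the whole real line. Its existence, uniqueness, and exponential decay at $+\infty$ will be proved below. Put $f(\xi)=\int_\xi^\infty u(\eta)\,d\eta$, $g(\xi)=\int_\xi^\infty(\eta-\xi)u(\eta)^2d\eta$, and

$$F_2=e^{-g},\qquad F_1=e^{-(f+g)/2},\qquad F_0=\big[1-(\xi+2f''+2g'')g'\big]e^{-(g+2f)}. \tag{2}$$

The Hastings-McLeod solution, with $u\sim\mathrm{Ai}$ at $+\infty$, is global and positive [14], so it equals $u$. Hence $F_2$ and $F_1$ are the limit laws of the largest GUE and GOE eigenvalue [10]. These two citations serve only to name the limits.

*The functions (2) are distribution functions. Let $\chi_2$, $2^{2/3}\chi_1$, $\chi_0$ have the laws $F_2$, $F_1$, $F_0$. Fix $|c|<1$ and put $\tau=t\sqrt{(1-c^2)/2}$. Then, as $t\to\infty$, in distribution and with all moments,*

$$
\begin{aligned}
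\tau^{-1/3}\big(h(ct,t)-2\tau\big)&\to\chi_2&&\text{(droplet)},\\
(t/\sqrt2)^{-1/3}\big(h(0,t)-\sqrt2\,t\big)&\to\chi_1&&\text{(flat)},\\
\tau^{-1/3}\big(h(ct,t)-2\tau\big)&\to\chi_0&&\Big(\text{stationary, with } c=\tfrac{1-\rho^2}{1+\rho^2}\Big).
\end{aligned}\tag{3}
$$

We work in the square $0\le r,s\le\tau$. Besides the bulk points we allow independent Poisson sources, of density $\alpha$ on the edge $r=0$ and $\beta$ on the edge $s=0$. Let $L(\alpha,\beta)$ be the length of a longest chain. Let $H$ be the length of a longest chain of bulk points in the triangle $r+s\ge\tau$. The maps $(r,s)\mapsto(\lambda r,s/\lambda)$ preserve area and chains, so the droplet height in (3) has the law of $L(0,0)$. The flat height has the law of $H$ with $\tau=\sqrt2\,t$. The stationary height has the law of $L(1,1)$, as we check at the end. Thus (3) says that $L(0,0)$, $2H$, and $L(1,1)$, centered by $2\tau$ and divided by $\tau^{1/3}$, have the limit laws $F_2$, $F_1$, and $F_0$.

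We begin with the distributions at finite $\tau$. Fix $n\ge0$ and sweep the square in the direction of increasing $s$, which gives Hammersley's process [15]. Suppose that $k$ sources on $r=0$ have been passed, and put $m=n-k$. For $1\le i\le m$ let $r_i$ be the least $r$ such that $[0,r]\times[0,s]$ contains a chain of length $k+i$, with $r_i=\tau$ if there is none. Set $r_0=0$. We kill the process when a chain of length $n+1$ appears. A bulk point at $r\in(r_{i-1},r_i)$ moves $r_i$ to $r$, and a bulk point beyond $r_m$ kills. A source on $r=0$ deletes $r_1$, or kills if $m=0$.

Let $\sigma=\tau-s$ be the remaining time, and write the probability of surviving it as $e^{-(\tau+\alpha)\sigma}W_m(r_1,\dots,r_m;\sigma)$. Conditioning on the first point met gives the integrated form of

$$\partial_\sigma W_m=\sum_{i=1}^m\int_{r_{i-1}}^{r_i}W_m\big|_{r_i=r}\,dr+\alpha W_{m-1}(r_2,\dots,r_m;\sigma),\qquad W_m\big|_{\sigma=0}=1, \tag{4}$$

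with $W_{-1}=0$. The rates are bounded, so the bounded solution is unique.

The solution is a determinant of the type introduced by Schütz and Warren [16] and used for last passage times by Johansson [8]. Define $\phi_k$ by

$$e^{rz+\sigma/z}=\sum_{k\in\mathbb Z}\phi_k(r,\sigma)z^k,$$

so that $\partial_r\phi_k=\phi_{k-1}$ and $\partial_\sigma\phi_k=\phi_{k+1}$. The row vectors $R_i(r)=(\phi_{j-i}+\alpha\phi_{j-i-1})_{j=1}^m$ then satisfy

$$\partial_\sigma R_i(r_i)=R_{i-1}(r_i)=\int_{r_{i-1}}^{r_i}R_i(r)\,dr+R_{i-1}(r_{i-1}). \tag{5}$$

We claim that $W_m=\det\big(R_1(r_1),\dots,R_m(r_m)\big)$. At $\sigma=0$ the matrix is triangular with unit diagonal. Now differentiate row by row, using (5). For $i\ge2$ the last term repeats the preceding row and contributes nothing. For $i=1$ it is $R_0(0)=(\alpha,0,\dots,0)$ and contributes $\alpha W_{m-1}$. So (4) holds. Write $I_k=\phi_k(\tau,\tau)=I_{-k}$. Taking $\alpha=0$ and $r_i=\sigma=\tau$ gives Gessel's formula [17],

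$$p_n:=\mathrm{Prob}\{L(0,0)\le n\}=e^{-\tau^2}D_n,\qquad D_n=\det(I_{j-i})_{i,j=1}^n. \tag{6}$$

For the flat substrate the points fall only in $r\ge\sigma$. Hence (4) holds with $\alpha=0$ and $r_0=\sigma$, the prefactor now being $e^{-\tau\sigma+\sigma^2/2}$. We use the method of images (compare [18]) and take the rows $R_i=(\phi_{j-i}-\phi_{-j-i})_{j=1}^m$. They satisfy (5) and the initial condition. Moreover $R_0(r_0)=0$, because $\phi_j(\sigma,\sigma)=\phi_{-j}(\sigma,\sigma)$. The same argument therefore yields the formula of [4],

$$q_n:=\mathrm{Prob}\{H\le n\}=e^{-\tau^2/2}\det(I_{j-i}-I_{j+i})_{i,j=1}^n. \tag{7}$$

Back in the square, the sources on $s=0$ are a random initial state. Thus

$$\mathrm{Prob}\{L(\alpha,\beta)\le n\}=e^{-\tau^2-(\alpha+\beta)\tau}\sum_{k=0}^n\beta^k\int_{0<r_1<\dots<r_k<\tau}W_n(r_1,\dots,r_k,\tau,\dots,\tau;\tau)\,d^kr. \tag{8}$$

Integrate over $r_k,r_{k-1},\dots,r_1$ in this order, $r_i$ running from $r_{i-1}$ to $\tau$. Every lower limit but the last repeats a row. For $k\ge1$ the integral is therefore

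$$\det\big(R_0-(\alpha,0,\dots,0),R_1,\dots,R_{k-1},R_{k+1},\dots,R_n\big),$$

with all rows taken at $r=\sigma=\tau$. By multilinearity,

$$\sum_{k=0}^n\beta^k\det(R_0,\dots,R_{k-1},R_{k+1},\dots,R_n)=\det(R_i+\beta R_{i-1})_{i=1}^n=:T_n .$$

The terms containing $(\alpha,0,\dots,0)$ give $-\alpha\beta$ times the same sum of size $n-1$. With $T_0=1$ and $T_{-1}=0$ we obtain the formula of [5],

$$\mathrm{Prob}\{L(\alpha,\beta)\le n\}=e^{-\tau^2-(\alpha+\beta)\tau}\,(T_n-\alpha\beta\,T_{n-1}). \tag{9}$$

Next we express these determinants through one sequence, by classical manipulations with orthogonal polynomials [19,4,12]. On real Laurent polynomials take the scalar product

$$\langle\psi,\omega\rangle=\frac1{2\pi}\int_0^{2\pi}\psi(e^{i\theta})\,\omega(e^{-i\theta})\,e^{-2\tau\cos\theta}d\theta ,$$

for which $\langle z^i,z^j\rangle=(-1)^{j-i}I_{j-i}$. The signs do not affect our determinants. Let $\pi_n$ be the monic orthogonal polynomials, and put

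$$N_n=\langle\pi_n,\pi_n\rangle=D_{n+1}/D_n,\qquad a_n=\pi_n(0),\qquad \pi_n^*(z)=z^n\pi_n(1/z).$$

Both $z\pi_n$ and $\pi_n^*$ have squared norm $N_n$ and are orthogonal to $z,\dots,z^n$. Also $\langle\psi,\pi_n^*\rangle=\psi(0)N_n$ for every polynomial $\psi$ of degree at most $n$. The polynomial $\pi_{n+1}-z\pi_n-a_{n+1}\pi_n^*$ lies in the span of $z,\dots,z^n$ and is orthogonal to it, so it vanishes. Since $\pi_{n+1}\perp\pi_n^*$, we get

$$\pi_{n+1}=z\pi_n+a_{n+1}\pi_n^*,\qquad\langle z\pi_n,\pi_n^*\rangle=-a_{n+1}N_n,\qquad N_{n+1}=(1-a_{n+1}^2)N_n. \tag{10}$$

In particular $|a_n|<1$ for $n\ge1$, while $a_0=1$.

Integration by parts gives $\langle z\psi',\omega\rangle-\langle\psi,z\omega'\rangle=\tau\langle(z-z^{-1})\psi,\omega\rangle$. Take $\psi=z\pi_{n-1}$ and $\omega=\pi_{n-1}^*$. Both are orthogonal to the span of $z,\dots,z^{n-1}$, which contains $z\psi'-n\psi$, $z\omega'$, and $z\omega-a_{n-1}\psi$. The left side is therefore $n\langle\psi,\omega\rangle=-na_nN_{n-1}$. On the right, $\langle\psi/z,\omega\rangle=a_{n-1}N_{n-1}$. From $z\psi=\pi_{n+1}-a_{n+1}\pi_n^*-a_nz\omega$ we find $\langle z\psi,\omega\rangle=-a_{n+1}N_n+a_{n-1}a_n^2N_{n-1}$. The result is the discrete Painlevé II equation [11],

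$$n\,a_n=\tau(1-a_n^2)(a_{n+1}+a_{n-1}),\qquad n\ge1. \tag{11}$$

The entries of $T_n$ are $(1+\alpha\beta)I_{j-i}+\alpha I_{j-i-1}+\beta I_{j-i+1}$, so $T_n=\det\langle(z-\beta)z^{i-1},(z-\alpha)z^{j-1}\rangle$. Unit triangular changes of basis replace the two families by $\pi_i-\pi_i(\beta)$ and $\pi_j-\pi_j(\alpha)$. The entries become $N_i\delta_{ij}+N_0\pi_i(\beta)\pi_j(\alpha)$, a diagonal matrix plus one of rank one. Hence

$$T_n=D_{n+1}\sum_{k=0}^n\pi_k(\alpha)\pi_k(\beta)/N_k. \tag{12}$$

Now set $\alpha=0$ and compare the coefficients of $\beta^n$ in (8) and (9). This shows that $D_na_n$ is the integral of $W_n(r_1,\dots,r_n;\tau)$ over the simplex. Survival has positive probability, and sources can only lower it, so $0<W_n\le D_n$. We have obtained the positivity on which the asymptotics will rest:

$$0<a_n\le\tau^n/n!\,. \tag{13}$$

To turn the determinants into products we use that distribution functions tend to $1$ as $n\to\infty$. For the droplet, $N_n=p_{n+1}/p_n\to1$, and (10) gives

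$$N_n=\prod_{k>n}(1-a_k^2)^{-1},\qquad p_n=\prod_{k\ge n}N_k^{-1}. \tag{14}$$

The determinant in (7) is the Gram determinant of $(z^k-z^{-k})/\sqrt2$, $1\le k\le n$. The Laurent polynomial $z^{-k}(z\pi_{2k-1}-\pi_{2k-1}^*)$ is odd under $z\mapsto1/z$, has leading term $z^k$, and is orthogonal to $z^j$ for $|j|<k$. So it is the Gram-Schmidt orthogonalization of $z^k-z^{-k}$. By (10) its squared norm is $2N_{2k-1}(1+a_{2k})$. Thus $q_k/q_{k-1}=N_{2k-1}(1+a_{2k})$ and

$$q_n=\prod_{k>n}\big[N_{2k-1}(1+a_{2k})\big]^{-1}. \tag{15}$$

For one source, $\langle\pi_k,\pi_n^*\rangle=a_kN_n$ for $k\le n$ shows that the sum in (12) at $\beta=0$ equals $\pi_n^*(\alpha)/N_n$. Therefore

$$\mathrm{Prob}\{L(\alpha,0)\le n\}=p_n\,e^{-\alpha\tau}\pi_n^*(\alpha),\qquad e^{-\tau}\pi_n^*(1)=\prod_{k>n}(1+a_k)^{-1}. \tag{16}$$

The second identity holds because $\pi_n^*(1)=\pi_n(1)=\prod_{k=1}^n(1+a_k)$ by (10), and this tends to $e^\tau$ by the first.

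For two sources of density one put

$$E_n=e^{-2\tau}\frac{\pi_n(1)^2}{N_n}=\prod_{k>n}\frac{1-a_k}{1+a_k},\qquad y_n=\frac1{E_n}\sum_{k=0}^nE_k>0 .$$

By (9) and (12) the probability is $p_{n+1}\sum_{k\le n}E_k-p_n\sum_{k<n}E_k$, that is,

$$\mathrm{Prob}\{L(1,1)\le n\}=p_nE_n\big[1+(N_n-1)y_n\big]. \tag{17}$$

The sequence $y_n$ is determined by $y_0=1$ and $(1+a_n)(y_n-1)=(1-a_n)y_{n-1}$. It equals

$$y_n=n+1-2\tau(1-a_n)(1+a_{n+1}), \tag{18}$$

since this expression is $1$ at $n=0$ and turns the recursion into (11). This is a lattice version of Eq. (2.18) of [5].

We come to the asymptotics. Let $\tau\ge1$ and set

$$\varepsilon=\tau^{-1/3},\qquad\xi_n=\varepsilon(n-2\tau),\qquad u_n=a_n/\varepsilon .$$

Equations (11) and (18) become, exactly,

$$\frac{u_{n+1}-2u_n+u_{n-1}}{\varepsilon^2}=\frac{(\xi_n+2u_n^2)\,u_n}{1-\varepsilon^2u_n^2}, \tag{19}$$

$$\varepsilon y_n=\xi_{n+1}-2\,\frac{u_{n+1}-u_n}{\varepsilon}+2u_nu_{n+1}. \tag{20}$$

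The one estimate we need is

$$0<u_n\le3e^{-\xi_n}\qquad\text{for all } n\ge0,\ \tau\ge1. \tag{21}$$

By (13) the positive sequence $u_ne^{\xi_n}$ tends to zero, so it attains its maximum at some index $m$. If $m=0$, the maximum is $\varepsilon^{-1}e^{-2/\varepsilon^2}\le1$. If $m\ge1$, then $u_{m\pm1}\le e^{\mp\varepsilon}u_m$, and the left side of (19) is at most $\varepsilon^{-2}(2\cosh\varepsilon-2)u_m\le2u_m$. The denominator on the right lies in $(0,1)$, so $\xi_m+2u_m^2\le2$. Hence

$$u_m^2e^{2\xi_m}\le\max_\xi\,(1-\xi/2)e^{2\xi}=e^3/4<9,$$

which proves (21).

Let $\tau\to\infty$. On every bounded $\xi$-interval the $u_n$ are bounded by (21), and their second difference quotients are bounded by (19). The first difference quotients then have bounded oscillation and bounded average, so they are bounded too. Interpolate linearly and apply the Arzelà-Ascoli theorem. Every sequence $\tau\to\infty$ has a subsequence along which $u_n$ and $(u_{n+1}-u_n)/\varepsilon$ converge locally uniformly on $\mathbb R$. Summing the differences shows that the limits are $w$ and $w'$, where $w$ solves (1) and $0\le w\le3e^{-\xi}$. Since $y_n>0$, (20) gives $\xi-2w'+2w^2\ge0$ for all $\xi$, which excludes $w\equiv0$. A zero of $w$ would be a double zero and would force $w\equiv0$. Thus $w$ is a positive solution of (1) on the whole line.

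There is only one such solution. We use the identity behind the uniqueness theorem of Brezis and Oswald [20]; see [21] for related results on Painlevé II. If $u$ and $w$ are both positive solutions on $\mathbb R$, put $Q=(u'/u-w'/w)(u^2-w^2)$. Then (1) gives

$$Q'=2(u^2-w^2)^2+\Big(\frac{u'}u-\frac{w'}w\Big)^2(u^2+w^2)\ \ge\ |Q|^{4/3}, \tag{22}$$

where we used $u^2+w^2\ge|u^2-w^2|$ and $X+Y\ge X^{1/3}Y^{2/3}$. If $Q$ were positive at some point, then to the right of it $Q^{-1/3}$ would stay positive with derivative at most $-1/3$, which is impossible. The same argument applies to $-Q(-\xi)$. So $Q\equiv0$, and (22) yields $u=w$. All subsequential limits therefore agree:

$$u_n\to u(\xi),\qquad (u_{n+1}-u_n)/\varepsilon\to u'(\xi)\qquad\text{as }\tau\to\infty,\ \xi_n\to\xi. \tag{23}$$

The limit laws can now be read off. Let $\xi_n\to\xi$. By (21), $a_k=O(\varepsilon)$ uniformly in $k\ge n$, so the logarithms of the factors in our products may be linearized. Also $\log N_k\le C\varepsilon e^{-2\xi_k}$ for these $k$. The sums below are thus Riemann sums with an integrable majorant, and (23) gives

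$$\sum_{k>n}a_k\to f(\xi),\qquad\frac{\log N_n}{\varepsilon}\to\int_\xi^\infty u^2=-g'(\xi),\qquad\sum_{k\ge n}\log N_k\to g(\xi). \tag{24}$$

By (14), $p_n\to e^{-g}=F_2$. In (15) only every second index occurs, so $q_n\to e^{-(f+g)/2}=F_1$ when $\xi_{2n}\to\xi$. In (17) we have $E_n\to e^{-2f}$ and $(N_n-1)/\varepsilon\to-g'$, while (20) gives

$$\varepsilon y_n\to\xi-2u'+2u^2=\xi+2f''+2g''.$$

So (17) converges to $F_0$.

The same formulas bound the tails, uniformly for large $\tau$. For $\xi_n\ge0$, (21) gives $\mathrm{Prob}\{L(1,1)\le n\}\ge p_nE_n\ge1-Ce^{-\xi_n}$. Likewise $q_n\ge1-Ce^{-\xi_{2n}}$ for $\xi_{2n}\ge0$. On the other side, $N_k$ decreases to $1$, and $\log N_{\lfloor2\tau\rfloor}\ge\delta\varepsilon$ for some $\delta>0$ by (24). Hence (14) gives $p_n\le e^{-\delta|\xi_n|}$ for $\xi_n\le0$, and (15) gives $q_n^2\le p_{2n+1}$. Since $L(0,0)\le L(1,1)$, all three rescaled variables have uniform exponential tails on both sides. Consequently the limits (2) are distribution functions and all moments converge.

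It remains to connect $L(1,1)$ with stationary growth. This is a form of Burke's theorem [22], and we include the short verification. Fix $b>0$ and sweep the triangle $r\le b$, $s\le0$, $r+s\ge0$ from $s=-b$ to $s=0$. Regard the jumps of $h$ along the growing interval $-s\le r\le b$ as particles. A nucleation pulls the nearest particle on its right onto itself, or creates a particle if there is none. Initial down steps delete the leftmost particle, if any, at rate $1/\rho$. Initial up steps insert particles at the moving left end at rate $\rho$.

The Poisson law of density $\rho$ solves the forward equation of this process. Indeed, the insertions account exactly for the growth of the interval, and the other moves balance. To see the balance, shift the interval to $[0,\ell]$ and consider a configuration $r_1<\dots<r_k$, of weight $\rho^k$. For $k\ge1$ the flux into it, by jumps, creation, and deletion, is

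$$\rho^k(\ell-r_1)+\rho^{k-1}+\rho^{k+1}r_1/\rho=\rho^k(\ell+1/\rho),$$

which equals the flux out of it. For $k=0$ both fluxes are $\ell$. The rates are bounded, so this Poisson law is the law of the process.

Hence the jumps of $h$ on the positive $r$-axis are Poisson of density $\rho$. By reflection those on the positive $s$-axis are Poisson of density $1/\rho$. These two processes and the nucleations in the quadrant are independent, since they depend on disjoint parts of the data. Every path into the quadrant crosses one of the two half-axes, so the height there is the length of a longest chain with these jumps as sources. For $c$ as in (3) the point $(ct,t)$ is $(r,s)=(\tau/\rho,\rho\tau)$. The map $(r,s)\mapsto(\rho r,s/\rho)$ then identifies its height in law with $L(1,1)$. This completes the proof of (3).

The remaining source strengths discussed in [2,5] require little more. *For fixed $\alpha,\beta$, the limit law of $\tau^{-1/3}(L(\alpha,\beta)-2\tau)$ is $F_2$ if both are below $1$, and $F_1^2$ if one equals $1$ and the other is below $1$. If $\beta>1$ and $\alpha<\beta$, then $L(\alpha,\beta)$ is asymptotically Gaussian with mean $(\beta+1/\beta)\tau$ and variance $(\beta-1/\beta)\tau$. If $\alpha=\beta>1$, one obtains the maximum of two independent such Gaussians.*

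For $L(1,0)$, (16) and (24) give the limit $e^{-f-g}=F_1^2$. Let now $\alpha<1$, and put $A_n=e^{-\alpha\tau}\pi_n^*(\alpha)$ and $B_n=e^{-\alpha\tau}\pi_n(\alpha)$. By (16), $0\le A_n\le1$ and $A_n\to1$ as $n\to\infty$. The recursion (10) and its reversal read

$$B_{n+1}=\alpha B_n+a_{n+1}A_n,\qquad A_{n+1}=A_n+\alpha a_{n+1}B_n .$$

For large $\tau$, (21) gives $0\le B_n\le\sum_{k\le n}\alpha^{n-k}a_k\le C\varepsilon e^{-\xi_n}$, and then $1-A_n\le C\varepsilon e^{-2\xi_n}$. A chain uses at most one edge, so $L(\alpha,\beta)=\max\{L(\alpha,0),L(0,\beta)\}$. Removing the source $\alpha$ therefore changes $\mathrm{Prob}\{L(\alpha,\beta)\le n\}$ by at most

$$\mathrm{Prob}\{L(0,0)\le n<L(\alpha,0)\}=p_n(1-A_n),$$

which tends to zero when $\xi_n\to\xi$. With the symmetry between $\alpha$ and $\beta$, this proves the first assertion.

For $\beta>1$ write $L(0,\beta)=\max_{0\le\theta\le1}[M(\theta)+G(\theta)]$. Here $M(\theta)$ counts the sources with $r\le\theta\tau$, and $G(\theta)$ is the length of a longest bulk chain in $r>\theta\tau$. It has the law of $L(0,0)$ for a square of side $\tau'=\tau\sqrt{1-\theta}$. Apply the tail bounds at $\tau'=\tau$ and at the positive multiples of $\tau^{2/5}$ below it, and use monotonicity in between. With probability tending to one, $G=2\tau'+O(\tau^{2/5})$ uniformly in $\theta$. The function $\beta\theta+2\sqrt{1-\theta}$ has its only maximum at $\theta_*=1-\beta^{-2}$, and $\tau^{-1/2}(M(\theta)-\beta\theta\tau)$ converges to a Brownian motion by Donsker's theorem. It follows that

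$$L(0,\beta)=M(\theta_*)+2\tau/\beta+o(\sqrt\tau)$$

in probability, where $M(\theta_*)$ is Poisson with mean $(\beta-1/\beta)\tau$. If $\alpha<\beta$, then $L(\alpha,0)$ is smaller by an amount of order $\tau$. If $\alpha=\beta$, the two edges supply independent Poisson variables. This proves the other two assertions.

To summarize, the curved, flat, and stationary laws of PNG are three functionals of the one positive sequence $a_n$, and the asymptotic analysis behind them reduces to the inequalities (21) and (22). The proof relies on the exact recursion (11). It does not address the universality of these laws for other growth models, which [2] proposes as a scaling theory, nor the remarks made there on the half-droplet and on sharp tail exponents.

---

[1] M. Kardar, G. Parisi, and Y.-C. Zhang, Phys. Rev. Lett. **56**, 889 (1986).

[2] M. Prähofer and H. Spohn, Phys. Rev. Lett. **84**, 4882 (2000); cond-mat/9912264.

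[3] J. Baik, P. Deift, and K. Johansson, J. Amer. Math. Soc. **12**, 1119 (1999).

[4] J. Baik and E. M. Rains, Duke Math. J. **109**, 1 and 205 (2001).

[5] J. Baik and E. M. Rains, J. Stat. Phys. **100**, 523 (2000); math/0003130.

[6] A. Borodin, A. Okounkov, and G. Olshanski, J. Amer. Math. Soc. **13**, 481 (2000); K. Johansson, Ann. of Math. **153**, 259 (2001).

[7] A. Borodin, P. L. Ferrari, and T. Sasamoto, Commun. Math. Phys. **283**, 417 (2008); T. Imamura and T. Sasamoto, math-ph/0406001.

[8] K. Johansson, *A multi-dimensional Markov chain and the Meixner ensemble*, arXiv:0707.0098.

[9] K. Matetski, J. Quastel, and D. Remenik, *Polynuclear growth and the Toda lattice*, arXiv:2209.02643.

[10] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994); **177**, 727 (1996).

[11] V. Periwal and D. Shevitz, Phys. Rev. Lett. **64**, 1326 (1990).

[12] M. Prähofer and H. Spohn, J. Stat. Phys. **115**, 255 (2004); cond-mat/0212519.

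[13] M. Duits and D. Holcomb, *A double scaling limit for the d-PII equation with boundary conditions*, arXiv:2304.02918.

[14] S. P. Hastings and J. B. McLeod, Arch. Rational Mech. Anal. **73**, 31 (1980).

[15] D. Aldous and P. Diaconis, Probab. Theory Relat. Fields **103**, 199 (1995).

[16] G. M. Schütz, J. Stat. Phys. **88**, 427 (1997); J. Warren, Electron. J. Probab. **12**, 573 (2007).

[17] I. M. Gessel, J. Combin. Theory Ser. A **53**, 257 (1990).

[18] W. FitzGerald and J. Warren, Probab. Theory Relat. Fields **178**, 121 (2020).

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, Providence, 1975), Chap. XI.

[20] H. Brezis and L. Oswald, Nonlinear Anal. **10**, 55 (1986).

[21] M. Guedda, Electron. J. Differential Equations **2001**, No. 49; G. D. Karali and C. Sourdis, arXiv:1205.5997, Appendix B.

[22] E. Cator and P. Groeneboom, Ann. Probab. **33**, 879 (2005).
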